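# An Elementary Proof of Uniform Consistency for Random Forests with Repairable System Reliability Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RF-R algorithm of Liu and Pan (2019) estimates the Mean Cumulative Function of a fleet of repairable systems by a random forest. Its main theoretical guarantee is uniform consistency on a finite covariate space. Existing proofs for forests of this kind first show that the trees separate all covariate values, and then apply martingale or empirical process theory on each terminal node. This paper gives a proof that needs neither step. The trees are removed by the law of total expectation, and the error on a node is bounded by a telescoping sum over a fixed time grid. The only limit theorem used is the weak law of large numbers for a scalar bootstrap average, which is proved here. Only first moments are required. A separate short argument covers growing forests and individual covariate values.

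**Key words:** *Recurrence Data, Mean Cumulative Function, Random Forests, Bootstrap, Uniform Consistency.*

## 1 Introduction

The Mean Cumulative Function (MCF) gives the expected number of failures of a repairable system by a given age. Liu and Pan (2019) estimate its dependence on system attributes by placing the estimator of Nelson (1995) on the terminal nodes of a random forest (Breiman, 2001). Their Proposition 1 states that this estimator, averaged over the covariate distribution, is uniformly consistent in time. A small example shows what a proof has to deal with.

### 1.1 Motivating Example and Challenges

Suppose that each system has two independent binary attributes $\boldsymbol x$ and an unobserved frailty $U>0$ with mean one, independent of the attributes. Given these, it fails according to a Poisson process with rate $U\lambda(\boldsymbol x)$. Trees are grown on bootstrap samples, with one candidate attribute drawn at each node. Three difficulties are already present.

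- (*Tree Structure*) The terminal nodes depend on the data used for estimation. Moreover, a daughter of the root redraws the attribute just used with probability $1/2$. If the implementation stops there, different covariate values stay pooled however large the fleet is.
- (*Resampling*) A bootstrap sample contains duplicate systems, which fail simultaneously. Results for independent systems cannot be applied to it directly.
- (*Uniformity in Time*) The usual tool is a maximal inequality for martingales. Here, past failures carry information about $U$, so subtracting the MCF from the failure count does not give a martingale. The count may even have infinite variance.

### 1.2 Overview and Literature Review

The closest earlier arguments share a common plan: show that every terminal node eventually holds one covariate value, and then invoke limit theory for the estimator on that node. Ishwaran and Kogalur (2010) used this plan for survival forests, with the counting process theory of Andersen et al. (1993) and a bootstrap approximation of Lo and Singh (1986). Liu and Pan (2019) adapted it to recurrence data through predictable variation and Lenglart's inequality. Bladt and Lemvig (2026, Theorem 4.1) treat the broader setting of multi-state models without a Markov assumption. They assume second moments, a fixed number of trees and a splitting condition, and they rely on continuity of the Nelson–Aalen functional.

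For a single sample, it is well known that martingales can be avoided; see Gill (1994) and, for recurrence data, Lawless and Nadeau (1995) and Lin et al. (2000). The standard route proves Glivenko–Cantelli theorems for the failure process and the at-risk process, and transfers them to the estimator by integration by parts. A forest also requires the bootstrap versions of both theorems.

The present proof rests on two observations. First, the mean of the node-wise MCFs is the same for every partition, so the trees need no analysis. Second, the grid argument behind the Glivenko–Cantelli theorem can be run once, directly on the estimator. When all grid intervals carry the same expected number of failures, the errors due to censoring telescope. No uniform law of large numbers, integration by parts or maximal inequality is then needed, and atoms in the censoring distribution require no special treatment.

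The individual devices are classical. Comparing a censored-data estimator with its grouped version belongs to the life table tradition (Kaplan and Meier, 1958; Breslow and Crowley, 1974; see also Winter et al., 1978). The telescoping sum is the one that proves a monotone function Riemann integrable. The bootstrap law of large numbers is known (Bickel and Freedman, 1981), and Ishwaran and Kogalur (2010) use a similar variance calculation for indicators. The contribution here is to reduce the whole theorem to these devices.

Section 2 defines the estimator and states the theorem. Section 3 gives two extensions, and Section 4 concludes. The proofs are in the Appendix.

## 2 The RF-R Estimator

### 2.1 Overview

The fleet consists of $N$ independent copies of $(\boldsymbol X,\Lambda,C)$. Here $\boldsymbol X$ is the covariate vector, $\Lambda(s)$ counts the failures in $(0,s]$, and $C\ge0$ is the censoring time. The recorded count is $D(s)=\Lambda(\min(s,C))$. The recurrence rate $v$ is defined by

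$$
\mathrm{MCF}(s;\boldsymbol x)=\mathbb E[\Lambda(s)\mid \boldsymbol X=\boldsymbol x]=\int_0^s v(u;\boldsymbol x)\,du .
$$

We keep the standing assumptions of Liu and Pan (2019, Section 2.3 and Appendix). The covariate has distribution $\mu$ on a finite set $\mathbb X\subset[0,1]^p$, from which points of probability zero are discarded. The censoring time is independent of $\boldsymbol X$, and we write $G(u)=\mathbb P\{C\ge u\}$. Censoring is also non-informative about the failures. We use this only through the identity

$$
\mathbb E[D(s)\mid \boldsymbol X=\boldsymbol x]=\int_0^s G(u)\,v(u;\boldsymbol x)\,du . \tag{1}
$$

Identity (1) covers both usual meanings of non-informative censoring. In the martingale model of the original proof, $D$ has intensity $I\{C\ge u\}v(u;\boldsymbol X)$, and (1) follows by taking expectations. If instead $C$ is independent of $(\boldsymbol X,\Lambda)$, then (1) follows by conditioning on $C$, whatever the dependence among the failures of a system.

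### 2.2 Technical Details

The data are stored on $W$ workers, with an allocation that does not depend on their values. Worker $w$ holds $n_w$ systems, and $\min_w n_w\to\infty$ as $N\to\infty$. The original proof treats the undistributed case $W=1$.

For each tree $b=1,\dots,B$, worker $w$ draws $n_w$ of its systems uniformly with replacement. All counts in this sample include multiplicities. For any nonempty $h\subseteq\mathbb X$, consider the resampled systems with covariate in $h$. Let $Y(u)$ be the number of them with $C\ge u$, and let $d(u)$ be their number of recorded failures at age $u$. The local estimator is

$$
\widehat{\mathrm{mcf}}^{(b,w)}_h(s)=\sum_{u\le s:\ d(u)>0}\frac{d(u)}{Y(u)} . \tag{2}
$$

The terminal nodes of tree $b$ form a partition $\mathcal P_b$ of $\mathbb X$. Writing $h_b(\boldsymbol x)$ for the node containing $\boldsymbol x$, the ensemble estimator is

$$
\widehat{\mathrm{MCF}}^{(*)}(s;\boldsymbol x)=\frac1{BW}\sum_{b=1}^B\sum_{w=1}^W\widehat{\mathrm{mcf}}^{(b,w)}_{h_b(\boldsymbol x)}(s). \tag{3}
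$$

RF-R obtains $\mathcal P_b$ by recursive binary splitting on randomly selected covariates, keeping at least $d_0$ systems with a recorded failure in each node. We allow $\mathcal P_b$ to be any partition, depending in any way on the data and on additional randomness.

### 2.3 Theoretical Results

The following is Proposition 1 of Liu and Pan (2019), with $B$ and $W$ fixed as in that paper. The symbol $\mathbb E_{\boldsymbol X}$ denotes integration over $\mu$ with the fitted forest held fixed.

**Proposition 1 (uniform consistency).** *Suppose that $v$ is strictly positive, and put*

$$
\tau=\min_{\boldsymbol x\in\mathbb X}\ \sup\Big\{t:\int_0^t v(u;\boldsymbol x)\,du<\infty\Big\}.
$$

*Assume that $\mathbb P\{C>c\}>0$ whenever $0\le c<\tau$. Then, for every $t\in(0,\tau)$ and $\epsilon>0$,*

$$
\lim_{N\to\infty}\mathbb P\Big\{\sup_{s\in[0,t]}\Big|\mathbb E_{\boldsymbol X}\widehat{\mathrm{MCF}}^{(*)}(s;\boldsymbol X)-\mathbb E_{\boldsymbol X}\mathrm{MCF}(s;\boldsymbol X)\Big|>\epsilon\Big\}=0 . \tag{4}
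$$

The proof consists of Steps 1–3 of the Appendix. It applies in particular to the example of Section 1.1, including trees that stop early.

## 3 Extension to Growing Forests and Individual Covariate Values

Statement (4) concerns an average over covariates, which is why it holds for every partition. Consistency at each covariate value does depend on the trees, and the original argument passes through this stronger property. We show that it also follows from the present proof.

Call a tree *fully grown* if no terminal node admits a split, on any covariate, that leaves each daughter with at least $d_0$ resampled systems having a recorded failure. Here $d_0$ is fixed. This is the reading of the stopping rule used in the original proof.

**Proposition 2.** *Under the assumptions of Proposition 1, let $B$ and $W$ be arbitrary functions of $N$, with $\min_w n_w\to\infty$.*

*(a) The supremum in (4) tends to zero in mean.*

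*(b) If the trees are fully grown, then*

$$
\mathbb E\ \max_{\boldsymbol x\in\mathbb X}\ \sup_{s\in[0,t]}\Big|\widehat{\mathrm{MCF}}^{(*)}(s;\boldsymbol x)-\mathrm{MCF}(s;\boldsymbol x)\Big|\longrightarrow0 . \tag{5}
$$

The proof is at the end of the Appendix. Proposition 1 does not depend on it.

## 4 Conclusions

The uniform consistency of RF-R follows from the law of total expectation, the convergence of finitely many bootstrap averages, and monotonicity. The proof accounts explicitly for resampling and distributed storage. It requires no intensity model, bounded rate, second moment or splitting condition. As in the original theorem, the covariate space is finite. The asymptotic variance studied by Liu and Pan is a separate question and is not addressed here.

## Appendix: Proof of Propositions 1 and 2

### Proof of Proposition 1

**Step 1 (removing the trees).** For each nonempty $h\subseteq\mathbb X$, define

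$$
M_h(s)=\mathbb E[\mathrm{MCF}(s;\boldsymbol X)\mid\boldsymbol X\in h],\qquad
e_h^{(b,w)}=\sup_{s\in[0,t]}\big|\widehat{\mathrm{mcf}}^{(b,w)}_h(s)-M_h(s)\big| .
$$

Every partition $\mathcal P$ of $\mathbb X$ satisfies $\mathbb E_{\boldsymbol X}\mathrm{MCF}(s;\boldsymbol X)=\sum_{h\in\mathcal P}\mu(h)M_h(s)$. Applying this to each $\mathcal P_b$ and using (3), the supremum in (4) is at most

$$
\frac1{BW}\sum_{b,w}\ \sum_{h\in\mathcal P_b}\mu(h)\,e_h^{(b,w)}
\ \le\ \frac1{BW}\sum_{b,w}\ \max_{\emptyset\ne h\subseteq\mathbb X}e_h^{(b,w)} . \tag{6}
$$

Since $\mathbb X$ has finitely many subsets, it suffices to prove that $e_h^{(b,w)}\to0$ in probability for each fixed $h$, $b$ and $w$. Fix them, and write $n=n_w$, $M=M_h$, $\widehat M=\widehat{\mathrm{mcf}}_h^{(b,w)}$ and $e=e_h^{(b,w)}$.

**Step 2 (bootstrap averages).** Let $\xi\ge0$ be an integrable function of one system, and let $\bar\xi$ be its average over the bootstrap sample. We claim that $\bar\xi\to\mathbb E\xi$ in probability.

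The value at each draw has the distribution of $\xi$. Two different draws select the same system with probability $1/n$, and otherwise give independent values. If $\xi\le K$, their covariance is therefore $\mathrm{Var}(\xi)/n$, so $\mathrm{Var}(\bar\xi)\le 2K^2/n$. In general, writing $\xi=\min(\xi,K)+(\xi-K)^+$ gives

$$
\mathbb E|\bar\xi-\mathbb E\xi|\le K\sqrt{2/n}+2\,\mathbb E(\xi-K)^+ .
$$

The claim follows by letting $n\to\infty$ and then $K\to\infty$.

**Step 3 (a telescoping sum).** Since $t<\tau$, the function $M$ is finite, continuous and increasing on $[0,t]$. Fix an integer $k\ge1$, put $\Delta=M(t)/k$, and choose $0=t_0<\dots<t_k=t$ with $M(t_j)=j\Delta$. Let $g_j=G(t_j)$, so that $1=g_0\ge\dots\ge g_k>0$.

Let $F_j$ be the number of failures recorded in $(t_{j-1},t_j]$ by the resampled systems in $h$. Apply Step 2 to the variables $I\{\boldsymbol X\in h,\,C\ge t_j\}$ and $I\{\boldsymbol X\in h\}\,(D(t_j)-D(t_{j-1}))$. By the independence of $C$ and $\boldsymbol X$, and by (1),

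$$
\frac{Y(t_j)}{n\mu(h)}\overset{\mathrm P}{\longrightarrow}g_j,\qquad
\frac{F_j}{n\mu(h)}\overset{\mathrm P}{\longrightarrow}\int_{t_{j-1}}^{t_j}G\,dM\ \in\ [\,g_j\Delta,\ g_{j-1}\Delta\,]. \tag{7}
$$

In particular, $Y(t)>0$ with probability tending to one. On that event, because $Y$ is nonincreasing, (2) gives

$$
\frac{F_j}{Y(t_{j-1})}\ \le\ \widehat M(t_j)-\widehat M(t_{j-1})\ \le\ \frac{F_j}{Y(t_j)} . \tag{8}
$$

By (7), both bounds converge in probability to points of $[\Delta g_j/g_{j-1},\ \Delta g_{j-1}/g_j]$. Every point of this interval is within $\Delta(g_{j-1}-g_j)/g_k$ of $\Delta$, which is the corresponding increment of $M$. Adding the $k$ errors, and using $\widehat M(0)=M(0)=0$, we get

$$
\max_{0\le j\le k}|\widehat M(t_j)-M(t_j)|
\ \le\ \frac{\Delta}{g_k}\sum_{j=1}^k(g_{j-1}-g_j)+o_p(1)
\ =\ \frac{\Delta}{g_k}-\Delta+o_p(1).
$$

For $s\in[t_{j-1},t_j]$, the monotonicity of $\widehat M$ and $M$ gives

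$$
\widehat M(t_{j-1})-M(t_{j-1})-\Delta\ \le\ \widehat M(s)-M(s)\ \le\ \widehat M(t_j)-M(t_j)+\Delta .
$$

Hence

$$
e\ \le\ \frac{\Delta}{g_k}+o_p(1)\ =\ \frac{M(t)}{k\,G(t)}+o_p(1).
$$

As $k$ is arbitrary, $e\to0$ in probability. This proves Proposition 1. $\square$

### Proof of Proposition 2

**(a)** The distribution of $e_h^{(b,w)}$ depends only on $h$ and $n_w$. By (6), with the maximum bounded by a finite sum, it suffices to show that $\mathbb Ee\to0$ as $n\to\infty$.

We first check that $\mathbb E\widehat M(t)\le M(t)$. Let $r_i$ be the number of times system $i$ is drawn, and let $Y_{-i}(u)$ be the contribution of all other systems to $Y(u)$. Put $f_i(u)=r_i/(r_i+Y_{-i}(u))$, with $0/0=0$. A system is at risk at each of its recorded failures, so

$$
\widehat M(t)=\sum_{i=1}^n I\{\boldsymbol X_i\in h\}\int_{(0,t]} f_i\,dD_i .
$$

The function $f_i$ is independent of the data of system $i$. By (1), the random measures $I\{\boldsymbol X_i\in h\}\,dD_i(u)$ and $I\{\boldsymbol X_i\in h,\,C_i\ge u\}\,dM(u)$ have the same mean, $\mu(h)G(u)\,dM(u)$. Conditioning on $f_i$ in the $i$th term therefore gives

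$$
\mathbb E\widehat M(t)
=\mathbb E\int_0^t\sum_{i=1}^n f_i(u)\,I\{\boldsymbol X_i\in h,\,C_i\ge u\}\,dM(u)
=\int_0^t\mathbb P\{Y(u)>0\}\,dM(u)\le M(t).
$$

We finish with the argument of Scheffé (1947). Let $Z=\widehat M(t)-M(t)$ and $e'=\min(e,M(t))$. We have just shown that $\mathbb EZ^+\le\mathbb EZ^-$, and $Z^-\le e'$ because $\widehat M(t)\ge0$. Monotonicity gives $e\le\max(\widehat M(t),M(t))=M(t)+Z^+$, so $e\le e'+Z^+$. Thus $\mathbb Ee\le2\,\mathbb Ee'$, which tends to zero by Step 3 and bounded convergence.

**(b)** Since $v>0$ and $G(t)>0$, identity (1) implies that $\mathbb P\{\boldsymbol X=\boldsymbol x,\ D(t)\ge1\}>0$ for every $\boldsymbol x\in\mathbb X$. Let $A_b$ be the event that the first worker's sample for tree $b$ contains, for every $\boldsymbol x$, at least $d_0$ systems with covariate $\boldsymbol x$ and $D(t)\ge1$. Its probability does not depend on $b$, and it tends to one by Step 2.

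On $A_b$, any node containing two points of $\mathbb X$ admits a split along a coordinate in which they differ. A fully grown tree therefore has $h_b(\boldsymbol x)=\{\boldsymbol x\}$ and $M_{h_b(\boldsymbol x)}=\mathrm{MCF}(\cdot\,;\boldsymbol x)$ for all $\boldsymbol x$. Off $A_b$, these two functions differ on $[0,t]$ by at most $L=\max_{\boldsymbol x}\mathrm{MCF}(t;\boldsymbol x)<\infty$. By (3), the expectation in (5) is at most

$$
\frac1{BW}\sum_{b,w}\mathbb E\max_{\emptyset\ne h\subseteq\mathbb X}e_h^{(b,w)}+L\,\big(1-\mathbb P(A_1)\big).
$$

The first term tends to zero by the proof of (a), and the second because $\mathbb P(A_1)\to1$. $\square$
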